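# The Smallest Achievable Tolerance in Episodic Finite-Horizon MDP with Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms for constrained Markov decision processes (CMDPs) accept a tolerance in the objective and in the constraints. We ask how much tolerance is still needed once the confidence set for the transition probabilities identifies the optimal actions. Without constraints, none is needed. With constraints, the optimal mixing probabilities remain unknown. We consider an agent that repeats a finite-horizon CMDP for a geometric number of episodes with mean $L$. Let $\epsilon_L$ be the least bound on its expected total regret and constraint violation that holds for every model in the set. Under a nondegeneracy condition, and for almost all thresholds, we prove that
$$\epsilon_L=\exp\Big(-\exp\big((1+o(1))\,\pi D\sqrt{L/8}\,\big)\Big).$$
Here $D$ is a Fisher-information distance from the confidence set to the models in which the optimal actions cannot meet the binding constraints with equality.

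## I. Introduction

A CMDP [2] asks for a policy of least expected cost among those that keep several other expected costs below given thresholds. Kalagarla, Jain and Nuzzo [1] study its episodic finite-horizon version as a model of repeated tasks. Their algorithm UC-CFH maintains a box of plausible transition kernels and plans against the most favorable one. It stops updating when the box is narrow enough for a prescribed tolerance $\epsilon$, and their bound on its number of bad episodes is of order $\epsilon^{-2}$.

In an unconstrained MDP with positive gaps, a box of some fixed width already identifies the optimal actions, and one policy is then exactly optimal throughout the box. In a CMDP, such a box identifies which actions to mix and which constraints bind. The mixing probabilities, however, still vary with the kernel. We ask what this remaining uncertainty must cost.

Since the constraints concern expectations, we judge the agent by its expected totals over its operating life. The life ends after each episode with probability $1/L$, which is the same as discounting across episodes. The agent may keep learning, and every episode of its life is charged.

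**Contribution.** We determine the least tolerance $\epsilon_L$ that one learner can guarantee over the whole box, including the constant in the second exponent. The tolerance is positive for every $L$, but doubly exponentially small in $\sqrt L$. It is governed by kernels *outside* the box, which the agent has already ruled out. The reason is that a learner's expected behavior is holomorphic in the kernel on a complex tube of Fisher width $\sqrt{2/L}$. We also prove a converse: every small enough holomorphic function on a slightly wider tube can be added to a learner's behavior. Together these facts give matching bounds.

**Related Work.** Worst-case analyses of episodic CMDPs give square-root regret [3] and sample complexity of order $\epsilon^{-2}$ [1], [4]. Square-root regret is also tight over the class of well-separated instances [5], in which the optimal actions are not fixed in advance. The closest work is that of Jiang and Ye [6]. They identify an optimal basis of the linear program and re-solve on it, obtaining logarithmic regret and violation without assuming nondegeneracy. For nondegenerate resource allocation, re-solving gives bounded regret with known [7] or unknown [8] distributions. Replacing randomization by feedback from past costs is classical for long-run average constraints [9]. We study the stage after the basis is identified. To our knowledge, no earlier bound for this stage tends to zero, and no matching lower bound was known.

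Several of our tools come from elsewhere. Producing a prescribed function of an unknown probability from samples is the Bernoulli factory problem [10], and Nacu and Peres [11] linked exponential tails to analyticity in that setting. A factory, unlike our learner, chooses when to stop and is not charged for its samples. Randomized truncation of a series is a standard debiasing device [12]. The loss of accuracy in analytic continuation along a strip is classical; see [13]. We also use the extension theorem of Ohsawa and Takegoshi [14].

## II. Preliminaries

### A. Notation

The probability simplex on a finite set $B$ is $\Delta_B$. We write $|\cdot|$ for the Euclidean or operator norm. For a vector of counts $n$, $|n|$ is its sum. Squares and square roots of vectors are entrywise, and transposes involve no conjugation. The letters $c,C$ denote positive constants that do not depend on $L$ or on the learner. Policies are indexed by $j$, so that $\pi$ is always the number.

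### B. Finite-Horizon Constrained MDPs

As in [1], the state and action spaces are finite, the horizon is $H$, and each episode starts at $s_1$. The successor sets $Succ(s,a)$ and the costs $d_{i,h}(s,a)\in[0,1]$, $0\le i\le I$, are known. The cost $d_0$ is the objective. The stationary kernel $p\in\mathcal P=\prod_{s,a}\Delta_{Succ(s,a)}$ is unknown. An episode reveals the trajectory $\xi=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$.

Let $\Pi$ be the finite set of deterministic Markov policies. Every randomized Markov policy is a mixture of these. For $j\in\Pi$, let $V_i^j(p)$ be the expected total $d_i$-cost of an episode, and let the *weight* $w_j(s,a;p)$ be the expected number of visits to $(s,a)$. The optimal value is
$$V^*(p)=\min_{\mu\in\Delta_\Pi}\Big\{\sum_j\mu_jV_0^j(p):\ \sum_j\mu_jV_i^j(p)\le l_i,\ 1\le i\le I\Big\}.$$

## III. The Learning Problem

Before episode $k$, a *learner* selects $j_k\in\Pi$, possibly at random, using the earlier episodes. The number $T$ of episodes is independent of everything else, with $\Pr[T\ge k]=\gamma^{k-1}$ and $\gamma=1-1/L$. Setting $l_0=V^*(p)$, define
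$$R_i(p)=\mathbb E_p\sum_{k=1}^T\big(V_i^{j_k}(p)-l_i\big),\qquad 
\epsilon_L=\inf_{\text{learners}}\ \sup_{p\in U}\ \max_{0\le i\le I}R_i(p),$$
where $U\subset\mathcal P$ is a given confidence set. Thus $R_0$ is the expected regret and the other $R_i$ are the expected violations. Errors of opposite sign may cancel, so this criterion differs from the per-episode criterion of [1].

Let $B\subset\Pi$, let $\mathcal I$ be a nonempty set of constraints, and put $g_j(p)=(V_i^j(p)-l_i)_{i\in\mathcal I}$. We call $(B,\mathcal I)$ *regular at $p$* if:

1. for some $\lambda\in\mathbb R^{\mathcal I}$ with positive entries, $B$ is the set of all minimizers of $V_0^j+\lambda^\top g_j$ over $\Pi$;
2. $0$ is in the interior of $\operatorname{conv}\{g_j:j\in B\}$;
3. every $\mu\in\Delta_B$ with $\sum_j\mu_jg_j=0$ satisfies the constraints outside $\mathcal I$ strictly.

This is a nondegeneracy condition on the linear program, with optimal policies $B$ and binding constraints $\mathcal I$. A kernel $p\in\mathcal P$ is *blocking* if $0\notin\operatorname{conv}\{g_j(p):j\in B\}$.

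**Assumption 1.** The set $U$ is compact and convex, has nonempty interior in $\mathcal P$, and consists of kernels that are positive on the successor sets. One pair $(B,\mathcal I)$ is regular at every $p\in U$. A blocking kernel exists.

The kernels at which a given pair is regular form a semialgebraic set. Hence almost every kernel that has a regular pair keeps it on a neighborhood. Ignoring rows that no policy can reach, $O(\ln(1/\delta))$ episodes of uniformly random actions put the box of [1] inside that neighborhood with probability $1-\delta$. This preliminary cost depends on the instance but not on $L$, and it is not included in $R_i$.

## IV. The BC-CFH Algorithm

*Trajectory Laws.* For $j\in B$, let $\Xi_j$ be the set of trajectories consistent with $j$ and the successor sets. Define
$$y_j(\xi;p)=\prod_{h=1}^Hp(s_{h+1}|s_h,a_h),\qquad \Sigma=\prod_{j\in B}\Delta_{\Xi_j}\subset\mathbb R^N,\qquad Y=y(\mathcal P).$$
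Each $g_j$ is linear in $y_j$, so the matrix $G(y)$ with columns $(g_j)_{j\in B}$ is defined for all $y\in\mathbb C^N$. Let $\mu_0\in\Delta_B$ be uniform, and set
$$\Gamma=G(\mathrm{Id}-\mathbf 1\mu_0^\top),\qquad M=\Gamma\Gamma^\top=G\Gamma^\top .$$
Then $\Gamma\mathbf 1=0$, and $M$ is positive semidefinite on $\Sigma$. It is positive definite on the relatively open set $\Sigma^+\subset\Sigma$ where condition 2 holds.

*Algorithm Description.* The Bias-Cancelling Constrained Fixed-Horizon algorithm (BC-CFH) has two branches. Each explores and then commits to one policy. The main branch meets the binding constraints up to a small bias, and the correction branch cancels that bias.

> **Algorithm 1 (BC-CFH).** The parameters $\theta,\tau,\mu^*$ come from Lemma 5. The parameters $\nu,\psi_n$ come from Lemma 6, applied to the function (6). None depends on the true kernel.
>
> **Main branch, with probability $1-\theta$:**
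> 1. Let $m=\lceil\ln^2L\rceil$. Run $2m+1$ batches, each playing every $j\in B$ exactly $\lceil\sqrt L\rceil$ times in uniformly random order. Let $\hat y_0,\dots,\hat y_{2m}\in\Sigma$ be their empirical laws, and $n_0$ their total length.
> 2. Set $\hat\mu=\mu^*(\hat y_0)$. For $t=1,\dots,m$, replace $\hat\mu$ by $\hat\mu-\tau\,\Gamma(\hat y_{2t-1})^\top G(\hat y_{2t})\hat\mu$.
> 3. Set $\tilde\mu=\hat\mu$ if all its entries are at least $2\theta$, and $\tilde\mu=\mu_0$ otherwise.
> 4. With $\kappa=(1-\theta)\gamma^{n_0}$, draw $j$ from $(\tilde\mu-(1-\kappa)\mu_0)/\kappa$ and play it from then on.
>
> **Correction branch, with probability $\theta$:**
> 1. Draw $n=(n_j)_{j\in B}$ from $\nu$. Play each $j$ exactly $n_j$ times in uniformly random order, and record the trajectory counts $\alpha$.
> 2. Draw $j$ from $\mu_0+\psi_n(\alpha)/(\nu(n)\gamma^{|n|})$ and play it from then on.

*Information Distance.* For a path $p_t$ in $\mathcal P$ with $q_t=\sqrt{p_t}$ piecewise $C^1$, define its *speed* as
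$$2\max_{j\in B}\Big(\sum_{s,a}w_j(s,a;p_t)\,|\dot q_t(\cdot|s,a)|^2\Big)^{1/2}.\tag{1}$$
At positive kernels, the squared speed is the largest Fisher information about $t$ that one episode with a policy in $B$ provides. Length is the integral of speed, and $\operatorname{dist}$ is the infimum of lengths. Let $\underline D$ be the distance from $U$ to the kernels where condition 2 fails. Let $\overline D$ be the distance from $U$ to the blocking kernels.

**Theorem 1.** *Under Assumption 1, we have $0<\underline D\le\overline D<\infty$, $\epsilon_L>0$ for every $L\ge1$, and*
$$\frac{\pi\underline D}{\sqrt8}\le\liminf_{L\to\infty}\frac{\ln\ln(1/\epsilon_L)}{\sqrt L}\le\limsup_{L\to\infty}\frac{\ln\ln(1/\epsilon_L)}{\sqrt L}\le\frac{\pi\overline D}{\sqrt8}.$$
*BC-CFH achieves every constant below $\pi\underline D/\sqrt8$. For fixed $B,\mathcal I,U$, we have $\underline D=\overline D$ for all threshold vectors outside a Lebesgue-null set.*

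When both distances equal $D$, the least mean life that permits tolerance $\epsilon$ is therefore
$$\Big(\frac{8}{\pi^2D^2}+o(1)\Big)\Big(\ln\ln\frac1\epsilon\Big)^2.$$

For example, suppose a vehicle can stay, at cost $1$, or go, at cost $0$. Going causes an accident with unknown probability $x$, and the accident rate must be at most $l$. This is a CMDP with $H=2$. Take $U=[x_0,x_1]$ with $0<l<x_0<x_1<1$. The optimal policy goes with probability $l/x$, so any fixed policy has worst-case total error of order $L$. The blocking kernels are those with $x<l$, and Theorem 1 gives
$$\ln\ln(1/\epsilon_L)\sim\pi\sqrt{L/2}\,\big(\arcsin\sqrt{x_0}-\arcsin\sqrt l\,\big).$$

The second exponential requires the tail of $T$.

**Proposition 1.** *Under Assumption 1, if $T=n$ is deterministic, the least achievable tolerance is at least $e^{-Cn}$.*

## V. Analysis

The *usage* of a learner is the probability vector
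$$\mu_j(p)=(1-\gamma)\sum_{k\ge1}\gamma^{k-1}\Pr\nolimits_p[j_k=j].$$
It satisfies $R_i=L\sum_j\mu_j(V_i^j-l_i)$. A *$B$-learner* plays only policies in $B$. Let $\rho_L$ be the infimum of $\sup_U|G\mu|$ over $B$-learners. We take $L$ large unless stated otherwise, and put
$$b=\sqrt{2/L},\qquad \omega=\frac{\pi}{2b}=\pi\sqrt{L/8}.$$

On $\mathbb R^N$ we use the norm $\|v\|=2\max_j|v_j|$, where $v_j$ is the block of policy $j$. The map $X(q)=\sqrt{y(q^2)}$ is polynomial in $q\ge 0$. If every row of $\dot q$ is orthogonal to the corresponding row of $q$, then
$$|X_j'(q)\dot q|^2=\sum_{s,a}w_j(s,a;q^2)\,|\dot q(\cdot|s,a)|^2.\tag{2}$$
Indeed, for positive $q$ the left side is the second moment of $\sum_h(\dot q/q)(s_{h+1}|s_h,a_h)$, which is a sum of martingale differences. The boundary case follows by continuity. So the length of a path equals the $\|\cdot\|$-length of its image under $X$.

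For a fixed $\eta\in(0,1)$, define the complex *tube*
$$\mathcal T=\Big\{z\in\mathbb C^N:\ \sum_\xi z_j(\xi)=1,\ \ \|z_j\|_1<1+\frac{1+\eta}{L}\ \text{ for all }j\in B\Big\}.$$
The *base point* $z^\circ\in\Sigma$ of $z\in\mathcal T$ is given by $z_j^\circ(\xi)=|z_j(\xi)|/\|z_j\|_1$. Write $z=(x+\mathrm iv)^2$ with $x\ge0$. Then $|x_j|^2-|v_j|^2=1$ and $|x_j|^2+|v_j|^2=\|z_j\|_1$. Hence
$$\|v\|\le(1+\eta/2)b,\qquad x^2=z^\circ+O(1/L).\tag{3}$$
It follows that $\operatorname{Re}z=z^\circ+O(1/L)$ and $\operatorname{Im}z=O(b)$. By Taylor's formula, every fixed real polynomial $P$ satisfies
$$\operatorname{Re}P(z)=P(z^\circ)+O(1/L),\qquad \operatorname{Im}P(z)=O(b).\tag{4}$$

Let $\psi$ be a statistic of a fixed schedule of at most $|B|\lceil L\rceil$ episodes. Its mean, when each play of $j$ returns an independent draw from $y_j$, is a polynomial in $y$. We denote the value of this polynomial at $z$ by $\mathbb E_z\psi$. Taking absolute values term by term gives
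$$|\mathbb E_z\psi|\le C\,\mathbb E_{z^\circ}|\psi|,\qquad z\in\mathcal T.\tag{5}$$

### A. Proof of Theorem 1

The lemmas used here are proved in the next subsection. The images under $X$ of $U$ and of the kernels where condition 2 fails are compact. They are disjoint because $G$ depends only on $y$. Thus $\underline D>0$. The inequalities $\underline D\le\overline D<\infty$ are immediate.

By Lemma 1, it suffices to estimate $\rho_L$. Lemma 2 gives positivity and the bound on the upper limit.

For the lower limit, fix $0<D<\underline D$. Lemma 3 supplies $\eta$, and hence the tube. Lemma 4 supplies a compact set $K\subset\Sigma^+$ and a holomorphic approximate inverse $Z$ of $\det M$. Apply Lemma 5 to $K$, write $\bar\mu(z)=\mathbb E_z\tilde\mu$, and define
$$f=-\theta^{-1}Z\,\Gamma^\top\operatorname{adj}(M)\,G\bar\mu.\tag{6}$$
This function is holomorphic on $\mathcal T$ and real on $Y$, and its entries sum to zero.

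If $z^\circ\in K$, then $|Z|\le CL^2$ and $|G\bar\mu|\le Ce^{-c\ln^2L}$. Otherwise, $|Z|\le Ce^{-cL}$ and $|G\bar\mu|\le C$. So $\sup_{\mathcal T}|f|$ decays faster than any power of $L$. By Lemma 6, the correction branch has usage $\mu_0+f$.

The main branch is well defined, because $n_0=o(L)$ gives $1-\kappa\le2\theta$. Its exploration uses all policies equally. The usage of BC-CFH is therefore
$$\mu=\theta(\mu_0+f)+(1-\theta)(1-\gamma^{n_0})\mu_0+\bar\mu-(1-\kappa)\mu_0=\bar\mu+\theta f.$$
Since $G\Gamma^\top=M$, we have $G\mu=(1-Z\det M)\,G\bar\mu$. Lemma 4 now yields
$$\sup_U|G\mu|\le C\exp\big(-e^{\omega D}/(4L)\big).$$
Letting $D\uparrow\underline D$ proves the bound on the lower limit.

Finally, $\operatorname{dist}$ does not depend on the thresholds. For $r>0$, consider the convex set
$$\mathcal K_r=\bigcap_{p:\ \operatorname{dist}(U,p)\le r}\operatorname{conv}\{(V_i^j(p))_{i\in\mathcal I}:j\in B\}.$$
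If $\underline D<r<\overline D$, then $(l_i)_{i\in\mathcal I}$ lies in $\mathcal K_r$ but not in its interior. The boundaries of the sets $\mathcal K_r$ with $r$ rational form a null set. ∎

### B. Technical Lemmas

#### 1) Reduction to the binding constraints

**Lemma 1.** *For every $L\ge 1$, $\rho_L\le C\epsilon_L$. Conversely, a $B$-learner with $\sup_U|G\mu|=\rho\le c$ has $\max_iR_i\le CL\rho$ on $U$.*

*Proof.* Condition 1 gives $\lambda=-M^{-1}\Gamma(V_0^j)_{j\in B}$, so $\lambda$ is continuous on $U$. By conditions 2 and 3 and weak duality, the minimum in condition 1 equals $V^*$. Hence $\operatorname{gap}_j=V_0^j+\lambda^\top g_j-V^*$ vanishes on $B$. By compactness, $\operatorname{gap}_j\ge c$ off $B$ and $c\le\lambda_i\le C$. Every learner satisfies
$$R_0+\sum_{i\in\mathcal I}\lambda_iR_i=L\sum_j\mu_j\operatorname{gap}_j\ge0.\tag{7}$$

Suppose all $R_i\le\epsilon$ on $U$. Then (7) gives $\epsilon\ge0$, $|R_i|\le C\epsilon$ for $i\in\mathcal I$, and $L\mu(\Pi\setminus B)\le C\epsilon$. Let $k_0$ be the first episode in which the learner leaves $B$. Modify the learner to play a fixed member of $B$ from $k_0$ on. This changes its usage in $\ell_1$ by at most
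$$2\,\mathbb E\gamma^{k_0-1}\le2L\mu(\Pi\setminus B)\le C\epsilon .$$
Thus $\rho_L\le C\epsilon$.

For the converse, $|R_i|\le L\rho$ for $i\in\mathcal I$, and (7) gives $R_0\le CL\rho$. For small $\rho$, the remaining $R_i$ are negative by condition 3 and compactness. ∎

#### 2) Propagation of accuracy outside the confidence set

**Lemma 2.** *Let $D>\overline D$. For large $L$ and all $1\le L'\le L$, we have $\rho_{L'}\ge\exp(-Ce^{\omega D})$.*

*Proof.* Take a path of length less than $D$ from $U$ to a blocking kernel, and extend it slightly so that it starts in the interior of $U$. The blocking set is open and (1) is continuous in $(q,\dot q)$. So we may move the path into the positive kernels by adding a small constant to $q$ and normalizing its rows. Round its corners, reparametrize it, and approximate it in $C^1$ by a polynomial. We obtain a polynomial path $p_t$, $0\le t\le D$, of positive kernels. Its speed is at most $1-c$, $p_0$ is interior to $U$, and $p_D$ is blocking.

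Let $\zeta=t+\mathrm it'$ range over the rectangle $-b\le t\le D+b$, $|t'|\le b$. Expand around $t$, and use $\sum_\xi\ddot y_j(\xi)=0$ and (2):
$$\sum_\xi|y_j(\xi;p_\zeta)|=1+\frac{t'^2}{2}\sum_\xi\frac{\dot y_j(\xi)^2}{y_j(\xi)}+O(b^3)\le1+\frac{1-c}{L}.$$

For any $B$-learner, $\Pr[j_k=j]$ is a sum over histories of products of selection probabilities and trajectory probabilities. It is thus a polynomial in $\zeta$, and induction on $k$ gives
$$\sum_j|\Pr[j_k=j]|\le\big(1+(1-c)/L\big)^{k-1}.$$
For any mean life $L'\le L$, the usage series therefore converges uniformly on the rectangle, with $\|\mu\|_1\le1/c$.

Since $p_D$ is blocking, there is a unit vector $e$ with $e^\top g_j(p_D)\ge c$ for all $j\in B$. The function $F=e^\top G\mu$ is holomorphic in $\zeta$, is bounded by a constant $C_0\ge1$, and has $F(D)\ge c$. Suppose $|G\mu|\le\rho$ on $U$, with $0<\rho<1$. Then $u=\ln(C_0/|F|)$ is nonnegative and superharmonic, and $u\ge\ell:=\ln(C_0/\rho)$ on $[-b,b]$.

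On the upper and lower halves of the square $[-b,b]^2$, compare $u$ with the harmonic function
$$\ell\cos(\omega t)\,\frac{\sinh(\omega(b-|t'|))}{\sinh(\pi/2)}.$$
Since $\sinh\ge\sin$ on $[0,\pi/2]$, the minimum principle gives $u(\mathrm it')\ge\ell\cos(\omega t')/\sinh(\pi/2)$. Next, on $[0,D+b]\times[-b,b]$, compare $u$ with
$$\frac{\ell\cos(\omega t')}{\sinh(\pi/2)}\cdot\frac{\sinh(\omega(D+b-t))}{\sinh(\omega(D+b))}.$$
This gives $u(D)\ge\ell/\sinh(\omega D+\pi/2)$. As $u(D)\le C$, we conclude that $\ell\le Ce^{\omega D}$. ∎

*Proof of Proposition 1.* Define usage with weight $1/n$ on each episode. By the analogue of (7), a learner with tolerance $\epsilon$ ever leaves $B$ with probability at most $C\epsilon$. As in Lemma 1, some $B$-learner then has $|G\mu|\le C\epsilon$ on $U$. Consider a segment from an interior point of $U$ to a blocking kernel, with $e$ chosen as above. Along it, $e^\top G\mu$ is a polynomial of degree at most $Hn$. Its modulus is at most $C\epsilon$ on a fixed subinterval, and at least $c$ at the endpoint. Chebyshev's bound on the growth of polynomials outside an interval gives $\epsilon\ge e^{-Cn}$. ∎

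#### 3) A polynomial that measures the distance

The set $Y$ can be singular where states become unreachable. The next lemma covers these points as well.

**Lemma 3.** *Let $0<D<\underline D$. There are $\eta\in(0,1)$ and a real polynomial $\phi$ such that $\phi\le0$ on $y(U)$ and $\phi>D$ on $Y\setminus\Sigma^+$. Moreover, $\Phi(x)=\phi(x^2)$ satisfies $|\Phi'(x)v|\le(1-\eta)\|v\|$ for all $v$ and all $x$ in a neighborhood of $\mathcal X=\sqrt Y$.*

*Proof.* We first show that every rectifiable curve in $\mathcal X$ is at least as long as the distance between its end kernels.

Call a row $(s,a)$ *reached* at $p$ if $w_j(s,a;p)>0$ for some $j\in B$. The point $y(p)$ determines the reached rows and their entries, as conditional probabilities. Moving the other rows leaves $y$ unchanged and has length zero. Hence $\operatorname{dist}$ is well defined on $\mathcal X$.

Suppose $X(q_n)\to X(q)$. Then $q_n\to q$ on the rows reached at $q^2$. Let $\bar q_n$ agree with $q$ on those rows and with $q_n$ elsewhere, so that $X(\bar q_n)=X(q)$. Join $\bar q_n$ to $q_n$ in unit time by great-circle arcs in each row. The initial velocity $v_n$ tends to zero and is supported on reached rows. The image path has velocity $X'(\bar q_n)v_n+O(|v_n|^2)$, and (2) gives $\|X'(\bar q_n)v_n\|\ge c_q|v_n|$ for some $c_q>0$. Therefore
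$$\operatorname{dist}(X(q),X(q_n))\le(1+o(1))\,\|X(q_n)-X(q)\|.$$
Along a curve parametrized by arc length, the distance from its starting point is thus continuous, with upper Dini derivative at most $1$ everywhere. The claim follows.

Now close $\mathcal X$, $\sqrt{y(U)}$ and $\sqrt{Y\setminus\Sigma^+}$ under sign changes of coordinates. Call the resulting compact sets $\mathcal X_*,\mathcal X_0,\mathcal X_1$. Taking absolute values does not increase length, so every curve in $\mathcal X_*$ from $\mathcal X_0$ to $\mathcal X_1$ has length at least $\underline D$.

Fix $D<D_1<\underline D$. By the Arzelà–Ascoli theorem, there is a sign-symmetric open neighborhood $\mathcal N$ of $\mathcal X_*$ in which every such curve has length at least $D_1$. Consider the path distance from $\mathcal X_0$ within $\mathcal N$, truncated at $D_1$. It is sign-symmetric and locally $1$-Lipschitz. It equals $0$ on $\mathcal X_0$ and $D_1$ on $\mathcal X_1$.

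Mollify this function, approximate it in $C^1$ near $\mathcal X_*$ by a polynomial, and average over sign changes. The result is a polynomial in $x^2$. Multiplying by a factor slightly below $1$ and subtracting a small constant gives $\Phi$. ∎

#### 4) An approximate inverse with doubly exponential accuracy

Fix $D,\eta,\phi$ as in Lemma 3.

**Lemma 4.** *There is a compact set $K\subset\Sigma^+$, independent of $L$, and a holomorphic function $Z$ on $\mathcal T$, real on $Y$, such that:*

- *$|Z|\le CL^2$ on $\mathcal T$;*
- *$|Z(z)|\le Ce^{-cL}$ whenever $z^\circ\notin K$;*
- *$|1-Z\det M|\le\exp(-e^{\omega D}/(4L))$ on $y(U)$.*

*Proof.* **Step 1: equations for $Y$.** For a trajectory prefix $\beta$, let $y_j(\beta)$ be its marginal probability. Let $\Psi$ be the sum of the squares of
$$y_j(\beta s')\,y_{j'}(\beta')-y_{j'}(\beta's')\,y_j(\beta),$$
over $j,j'\in B$, states $s'$, and prefixes $\beta,\beta'$ that end in the same state-action pair. These expressions all vanish exactly when the conditional next-state laws come from one kernel. So the zero set of $\Psi$ in $\Sigma$ is $Y$.

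By compactness, we can choose $r_0>0$ so that
$$K_0=\{y\in\Sigma:\Psi(y)\le r_0,\ \phi(y)\le D\}\subset\Sigma^+,$$
and so that the derivative bound of Lemma 3 holds near $\{\sqrt y:y\in\Sigma,\ \Psi(y)\le r_0\}$. Note that $y(U)\subset K_0$. We claim that
$$|\operatorname{Im}\phi|\le(1-\eta/2)b+\operatorname{Re}\Psi\quad\text{on }\mathcal T.\tag{8}$$
If $\Psi(z^\circ)\le r_0$, then (3) and Lemma 3 give $|\operatorname{Im}\phi|\le(1-\eta)(1+\eta/2)b+O(b^3)$, while (4) gives $\operatorname{Re}\Psi\ge-C/L$. Otherwise, (4) gives $\operatorname{Re}\Psi\ge r_0/2$ and $\operatorname{Im}\phi=O(b)$. In both cases (8) holds for large $L$.

**Step 2: functions of $\phi$.** Let $b_1=(1-\eta/4)b$. For $\chi$ bounded and holomorphic on a neighborhood of the strip $|\operatorname{Im}\zeta|\le b_1$, define
$$\chi^\sharp=\frac{e^{\phi^2}}{2\pi\mathrm i}\left[\int_{\mathbb R-\mathrm ib_1}\frac{\chi(\zeta)e^{-\zeta^2}\,d\zeta}{\zeta-(\phi+\mathrm i\Psi)}-\int_{\mathbb R+\mathrm ib_1}\frac{\chi(\zeta)e^{-\zeta^2}\,d\zeta}{\zeta-(\phi-\mathrm i\Psi)}\right].$$
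By (8), both denominators have modulus at least $\eta b/4$. So $\chi^\sharp$ is holomorphic on $\mathcal T$, and
$$\sup_{\mathcal T}|\chi^\sharp|\le C\sqrt L\,\sup_{|\operatorname{Im}\zeta|\le b_1}|\chi|,\qquad \chi^\sharp=\chi(\phi)\ \text{ on }Y.\tag{9}$$
The equality is Cauchy's formula, since on $Y$ we have $\Psi=0$ and $\phi$ is real.

Let $\sigma(\zeta)=1/(1+e^{\omega\zeta})$. On the strip, $|\sigma|\le1$ and $|\arg\sigma|\le(1-\eta/4)\pi/2$. Hence $\operatorname{Re}\sigma\ge c|\sigma|$, which gives
$$|\sigma e^{-t\sigma}|\le C/(1+t),\qquad t\ge0.\tag{10}$$

**Step 3: a singly exponential cutoff.** Choose $r>0$ so that the closed $2r$-neighborhood $K$ of $K_0$ in $\Sigma$ lies in $\Sigma^+$. Let $\hat y$ be the empirical law of $\lceil L\rceil$ plays of each policy. Put
$$S_0(z)=\mathbb E_z\,\mathbb I(\hat y\text{ is within }r\text{ of }K_0),\qquad S=S_0\,(1-e^{-L\det M}).$$
By (4), $|e^{-L\det M(z)}|\le Ce^{-L\det M(z^\circ)}\le C$, and the same holds with $\Psi$ in place of $\det M$. Together with (5) and Hoeffding's inequality, this gives:

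- $|S_0|\le C$ and $|S|\le C$ on $\mathcal T$;
- $|S_0|\le Ce^{-cL}$ if $z^\circ\notin K$;
- $|1-S|\le Ce^{-cL}$ if $z^\circ\in K_0$.

Define
$$W=(1-\sigma)^\sharp\cdot\big[e^{-\omega\phi}(1-S)e^{-L\Psi}\big].$$
On $Y$, we have $W=\sigma(\phi)(1-S)$. If $\phi(z^\circ)>D$, the bracket has modulus at most $Ce^{-\omega D}$ by (4). Otherwise, either $z^\circ\in K_0$ or $\Psi(z^\circ)>r_0$, and its modulus is at most $Ce^{C\sqrt L-cL}$. By (9), $|W|\le C\sqrt L\,e^{-\omega D}$ throughout $\mathcal T$.

**Step 4: amplification.** Let $\Lambda=e^{\omega D}/L$, so that $\Lambda|W|\le1$. Set
$$Q=\int_0^\Lambda(\sigma e^{-t\sigma})^\sharp\,e^{tW}\,dt,\qquad Z=S_0\,\frac{1-e^{-L\det M}}{\det M}\,Q.$$
By (9) and (10), $|Q|\le C\sqrt L\ln(1+\Lambda)\le CL$. The quotient in $Z$ equals $\int_0^Le^{-t\det M}dt$, so it is holomorphic with modulus at most $CL$. This proves the first two bounds.

On $Y$, the integrand of $Q$ is the real number $\sigma(\phi)e^{-t\sigma(\phi)S}$. Therefore
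$$1-Z\det M=1-SQ=e^{-\Lambda\sigma(\phi)S}\quad\text{on }Y.$$
On $y(U)$ we have $\sigma(\phi)\ge1/2$ and $S\ge1/2$, which proves the third bound. ∎

#### 5) Bias of the main branch

**Lemma 5.** *Let $K\subset\Sigma^+$ be compact. There are $\tau>0$, $0<\theta\le1/(3|B|)$ and a continuous map $\mu^*:\Sigma\to\Delta_B$, all independent of $L$, with the following property. The polynomial $\bar\mu(z)=\mathbb E_z\tilde\mu$ satisfies $|\bar\mu|\le C$ on $\mathcal T$, and $|G\bar\mu|\le Ce^{-c\ln^2L}$ whenever $z^\circ\in K$.*

*Proof.* At each point of $K$, condition 2 gives a strictly positive probability vector $\mu$ with $G\mu=0$. At nearby points, $\mu-\Gamma^\top M^{-1}G\mu$ has the same properties. Glue these local solutions by a partition of unity, using $\mu_0$ on $\Sigma\setminus K$. This gives a continuous, strictly positive $\mu^*$ with $G\mu^*=0$ on $K$. Choose $\theta$ so that all its entries are at least $3\theta$.

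Choose $\tau$ with $\tau M\preceq\mathrm{Id}$ on $\Sigma$, and let $A=\mathrm{Id}-\tau\Gamma^\top G$. Then
$$GA^t=(\mathrm{Id}-\tau M)^tG,\qquad A^t=\mathrm{Id}-\tau\Gamma^\top\sum_{k<t}(\mathrm{Id}-\tau M)^kG.$$
On $K$, the powers of $A$ are therefore uniformly bounded, and $A\mu^*=\mu^*$. The main branch computes $\hat\mu=\hat A_m\cdots\hat A_1\mu^*(\hat y_0)$, where the $\hat A_t$ are independent unbiased estimates of $A$. The entries of $\hat\mu$ sum to one, and always $|\hat\mu|\le C^m$.

Suppose the data have law $y\in K$. By Hoeffding's inequality, with probability at least $1-e^{-L^{1/4}}$, all the empirical laws are within $L^{-1/8}$ of $y$ in every coordinate. On this event, expanding the product gives
$$|\hat A_m\cdots\hat A_1-A^m|\le C\big((1+CL^{-1/8})^m-1\big)=o(1).$$
Thus $\hat\mu=\mu^*(y)+o(1)$ uniformly on $K$, and so $\tilde\mu=\hat\mu$. By (5), whenever $z^\circ\in K$,
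$$|\mathbb E_z(\tilde\mu-\hat\mu)|\le C^{m}e^{-L^{1/4}}.$$

The functional $\mathbb E_z$ factors over batches, and $\mathbb E_z\hat y_t=z$. Hence
$$G(z)\,\mathbb E_z\hat\mu=(\mathrm{Id}-\tau M(z))^m\,G(z)\,\mathbb E_z\mu^*(\hat y_0).$$
For $z^\circ\in K$, this has norm at most $C(1-c)^m$, because $z=z^\circ+O(b)$. The two estimates give the bound on $G\bar\mu$. The bound on $\bar\mu$ follows from (5), since $\tilde\mu\in\Delta_B$. ∎

#### 6) Realizing a holomorphic correction

We use the following form of the Ohsawa–Takegoshi theorem [14]. Let $\mathcal D\subset\mathbb C^n$ be a bounded pseudoconvex domain and $\mathcal H$ a complex affine hyperplane. Every square-integrable holomorphic $f$ on $\mathcal D\cap\mathcal H$ has a holomorphic extension $F$ to $\mathcal D$ with
$$\int_{\mathcal D}|F|^2\le C\int_{\mathcal D\cap\mathcal H}|f|^2,$$
where $C$ depends only on $n$ and an upper bound on the diameter of $\mathcal D$.

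**Lemma 6.** *Let $f:\mathcal T\to\mathbb C^B$ be holomorphic, with $\sum_jf_j=0$ and $|f|\le L^{-3N-1}$. There are $\nu$ and $(\psi_n)$ for which the correction branch is well defined and has usage $\mu_0+\operatorname{Re}f(y(p))$ for every $p\in\mathcal P$.*

*Proof.* Let $\mathcal D$ be the product over $j\in B$ of the open complex $\ell_1$-balls of radius $1+(1+\eta)/L$. The tube is the intersection of $\mathcal D$ with $|B|$ hyperplanes. All intermediate intersections are bounded and convex, hence pseudoconvex. Applying the extension theorem $|B|$ times gives an extension $F$ of $f$ to $\mathcal D$ with $L^2$ norm at most $C\sup|f|$. Subtracting the average of its entries, we may assume that $\sum_jF_j=0$.

Put $r_1=1+(1+\eta/2)/L$. Each point with $\max_j\|z_j\|_1\le r_1$ is the center of a ball of radius $c/L$ in $\mathcal D$. By the mean value inequality, at all such points
$$|F|\le F_{\max}:=CL^N\sup|f|.$$

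The Taylor series $F=\sum_\alpha F_\alpha z^\alpha$ converges absolutely on $\mathcal D$, since $\mathcal D$ is a union of polydiscs centered at $0$. For a multi-index $\alpha$, let $n_j=\sum_\xi\alpha_j(\xi)$, and let $\binom n\alpha$ be the product over $j$ of the multinomial coefficients. Cauchy's estimate on the polydisc with radii $r_1\alpha_j(\xi)/n_j$ gives
$$|F_\alpha|\,r_1^{|n|}\prod_{j,\xi}\big(\alpha_j(\xi)/n_j\big)^{\alpha_j(\xi)}\le F_{\max}.$$
Here coordinates with $\alpha_j(\xi)=0$ are set to zero and omitted from the product. By the method of types [15, Theorem 11.1.4], the product multiplied by $\binom n\alpha$ is at least $(|n|+1)^{-N}$. So $\psi_n(\alpha)=\operatorname{Re}F_\alpha/\binom n\alpha$ satisfies
$$|\psi_n|\le F_{\max}\,(|n|+1)^N\,r_1^{-|n|}.$$
If each $j$ is played $n_j$ times, the counts equal $\alpha$ with probability $\binom n\alpha y^\alpha$. Hence $\sum_n\mathbb E_y\psi_n=\operatorname{Re}f(y)$.

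Let $\nu(n)$ be proportional to $(|n|+1)^N(\gamma r_1)^{-|n|}$. Since $\gamma r_1\ge1+\eta/(3L)$ and $|B|\le N$, the normalizing sum is at most $CL^{2N}$. Therefore
$$\frac{|\psi_n|}{\nu(n)\gamma^{|n|}}\le CL^{3N}\sup|f|\le\frac1{|B|}.$$
The entries of $\psi_n$ sum to zero, so the final draw of the branch is from a probability vector.

The law $\nu$ and the random order are symmetric in the policies, so exploration contributes a multiple of $\mu_0$ to the usage. Given $n$, the committed policy carries weight $\gamma^{|n|}$. The total usage is thus $\mu_0+\sum_n\mathbb E_y\psi_n$, as claimed. ∎

## VI. Conclusions

We determined how much tolerance an episodic CMDP learner needs once its confidence set identifies the optimal actions. Over a geometric life of mean $L$, expected regret and violation cannot both be eliminated. For almost all thresholds, the least tolerance satisfies $\ln\ln(1/\epsilon_L)\sim\pi D\sqrt{L/8}$, where $D$ is the information distance to the blocking kernels.

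The result is asymptotic in $L$, and we make no claim that the correction branch can be computed efficiently. An efficient construction remains open, as does the sharp constant for discounted CMDPs that do not restart at fixed times.
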